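# Contextual Apple Tasting Is Equivalent to Log-Loss Regression for Symmetric Logit Models with Offsets and Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for contextual apple tasting with general function classes are built on online regression oracles. This paper proves a converse that preserves rates. We work in the realizable model, where contexts may depend on the whole past, including the learner's past coins. Suppose that the class is closed under flipping labels and that its logits can be shifted through the context, as for logistic models with an offset input. Then any algorithm with expected regret $\sqrt{DT}$ at every horizon $T$, for one fixed loss matrix, yields an online predictor whose expected log-loss regret against the true model is $O(D\log^4 n)$ after $n$ examples. The reduction is black-box and has polynomial overhead, so the two problems are equivalent up to logarithmic factors, both statistically and computationally. Under the same assumptions, regret $(DT)^{1/q}$ with $1<q\le2$ is equivalent in this sense to cumulative $q$-th power error $Dn^{2-q}$. When the price of accepting varies between rounds, we also prove an equivalence for every function class, with regression under an asymmetric absolute loss.

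## 1 Introduction

A contextual bandit learner sees a context, chooses an action, and learns only what that action reveals. Apple tasting [Helmbold et al., 2000] is an extreme case: 'Accept' reveals a binary label and 'Reject' reveals nothing. For general function classes, the standard route to an efficient algorithm is a reduction to online regression [Foster and Rakhlin, 2020]. In particular, the LogCB-AT algorithm of Anonymous [2026] turns an oracle with log-loss regret $D$ into an apple tasting algorithm with regret $O(\sqrt{DT})$. A $\sqrt T$ guarantee obtained this way needs an oracle with a *fast rate*, whose cumulative error barely grows with the number of examples.

This looks like more than the task requires. The learner only has to decide on which side of a threshold the label probability lies, and it is allowed regret $\sqrt T$. The difference matters in both applications proposed by Anonymous [2026].

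**LLM cascading** A router decides whether to send a query to an expensive model, and sees the benefit only if it does. One might hope to train the router directly, without learning accurate probabilities.

**Digital healthcare** A device decides whether to refer a patient, using many signals of which few are relevant. For such sparse models, the known efficient methods need conditions on the covariates to reach fast rates. One might hope that a better exploration rule avoids these conditions.

We show that, under realizability and adaptive contexts, regression cannot be bypassed in such models. We give two reductions.

The first, Bracket-Reg, applies to classes that are closed under label flips and admit logit offsets. It converts regret $\sqrt{DT}$ into cumulative squared error $O(D\log^2n)$, and a further step gives log-loss regret $O(D\log^4n)$. A slow rate for decisions thus becomes a fast rate for estimation. The gain comes from the one-sided feedback. A rejection uses no label, so a single labeled example can be offered many times, and an algorithm with low regret must be very reliable whenever it rejects every offer.

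The second, Auction-Reg, needs no assumption on the class, but requires an algorithm that handles round-dependent prices. It identifies apple tasting, at every horizon and up to logarithmic factors, with a full-feedback regression problem. As a consequence, $K$-armed contextual bandits with binary rewards over $T/K$ rounds reduce to priced apple tasting over $T$ rounds, at the cost of a factor $O(\log^2T)$.

## 2 Problem Setting and Preliminaries

In round $t\in[T]$ the learner sees $x_t\in\mathcal X$ and plays $a_t=0$ (Reject) or $a_t=1$ (Accept). It observes the label $y_t\in\{0,1\}$ only if $a_t=1$. It knows a class $\mathcal F\subseteq(\mathcal X\to[0,1])$. The following assumption holds throughout.

**Assumption 1** (Realizability and adaptive environment). *The environment fixes $f^\star\in\mathcal F$. It chooses each round's input as a randomized function of everything in earlier rounds, including the learner's coins. Given the past, the input and the learner's move, the label is Bernoulli with mean $f_t:=f^\star(x_t)$.*

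Revealing past coins makes no difference to a learner whose action probabilities are determined by the observed history.

As in Anonymous [2026], rejecting costs $\ell_{01}y$ and accepting costs $\ell_{10}(1-y)+\ell_{11}y$, where $\ell_{01}>\ell_{11}\ge0$ and $\ell_{10}>0$. The actions tie when the mean label equals $\alpha=\ell_{10}/(\ell_{10}+\ell_{01}-\ell_{11})\in(0,1)$. After dividing losses by $\ell_{10}+\ell_{01}-\ell_{11}$, the expected regret is
$$
\mathbb E\sum_{t=1}^T\big[(1-a_t)(f_t-\alpha_t)_++a_t(\alpha_t-f_t)_+\big] \tag{1}
$$
with $\alpha_t=\alpha$. We call this the *fixed-cost* problem and write $\nu=\alpha(1-\alpha)$. In the *priced* problem, the environment announces $\alpha_t\in[0,1]$ together with $x_t$, and regret is again (1). For example, in an LLM cascade $\alpha_t$ is the token cost of query $t$.

An *estimator* has full feedback. For $i=1,\dots,n$ it sees $x_i$, predicts $\hat y_i\in[0,1]$, and then sees $y_i$. Its expected log-loss regret against $f^\star$ is $\mathbb E\sum_i\mathrm{kl}(f_i,\hat y_i)$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

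Section 4 uses two closure properties.

**Assumption 2** (Symmetry). *If $f\in\mathcal F$, then $1-f\in\mathcal F$.*

**Assumption 3** (Offsets). *Functions in $\mathcal F$ take values in $(0,1)$. From $x\in\mathcal X$ and $b\in\mathbb R$ one can efficiently compute $x^b\in\mathcal X$ such that $\operatorname{logit}f(x^b)=\operatorname{logit}f(x)+b$ for all $f\in\mathcal F$.*

Both hold for $\{(z,b)\mapsto\sigma(g(z)+b):g\in\mathcal G\}$, where $\sigma$ is the sigmoid and $\mathcal G$ is any class of scores closed under negation. Examples are linear functions, sparse linear functions, kernel norm balls, and neural networks with a linear output layer.

All guarantees are in expectation and hold for every environment. "Efficient" means polynomial time in the horizon and the problem size, with unit-cost arithmetic and sampling.

## 3 Related work

Helmbold et al. [2000] related noiseless apple tasting, in both directions, to the trade-off between false positives and false negatives under full feedback. Raman et al. [2024] expressed this trade-off through combinatorial dimensions. Our use of repeated offers, and of random subsampling in the opposite direction, comes from these works. With noisy labels a learner cannot recognize its mistakes, so their mistake-driven arguments do not give estimation rates.

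Reductions *to* regression go back to Abe and Long [1999] and SquareCB [Foster and Rakhlin, 2020]. Later work treats log-loss [Foster and Krishnamurthy, 2021], feedback graphs [Zhang et al., 2023] and apple tasting [Anonymous, 2026]. Foster and Rakhlin also show that SquareCB attains the minimax rates determined by metric entropy. That statistical result leaves open whether an efficient bandit algorithm can exist without an equally good efficient oracle.

Several reductions run the other way. Langford and Zadrozny [2005] estimate probabilities from cost-sensitive classifiers, with squared error bounded by the classification regret. Here a bound of that form would give $\sqrt{Dn}$ rather than $D$. Joseph et al. [2016] obtain "knows what it knows" learners from contextual bandit algorithms that satisfy a fairness constraint. Golowich et al. [2024] and Rohatgi and Foster [2025] show that certain regression oracles are necessary for reinforcement learning, up to polynomial changes in accuracy. To our knowledge, no earlier reduction recovers the fast rate from a regret bound alone.

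We borrow two further ideas. Pairing two one-sided classifiers and abstaining when neither commits comes from reliable learning [Kalai et al., 2012]. Label-dependent rejection sampling, which changes costs and shifts logits, is used by Zadrozny et al. [2003] and Fithian and Hastie [2014].

## 4 Bracketing-based reduction: Bracket-Reg

Fix $n=2^S\ge2$, $q\in(1,2]$ and $D\ge1$.

**Assumption 4** (Apple tasting guarantee). *For every $T\le n^2$ we are given an algorithm $\mathsf A_T$ with regret at most $(DT)^{1/q}$ over $T$ rounds. Either (a) these algorithms solve the priced problem, or (b) they solve one fixed-cost problem and Assumption 3 holds.*

Put $D'=D$ in case (a) and $D'=D/\nu^q$ in case (b).

The basic component is an *upper screen* with capacity $N$ and patience $m$. Given $x$ and a price $c$, it offers $(x,c)$ to its own copy of $\mathsf A_{Nm}$ up to $m$ times, stopping at the first acceptance. The screen *rejects* if all $m$ offers are rejected, which suggests that $f^\star(x)\le c$. Otherwise it *accepts*, and hands over the label when it arrives. In case (b), the price is simulated by an offset (Lemma 3).

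A *lower screen* does the same with price $1-c$ and label $1-y$, so its rejection suggests that $f^\star(x)\ge c$. Each screen restarts after every $N$ queries.

Suppose an upper screen accepts at $u$ and a lower screen accepts at $l<u$. Together they incur regret at least $u-l$, whatever $f^\star(x)$ is. We choose the patience so that the expected number of such examples is at most half the capacity. These examples pass to a second pair of screens with half the capacity, and so on. Algorithm 1 uses this test to shrink an interval around $f^\star(x_i)$.

> **Algorithm 1** Bracket-Reg
>
> For $0\le k<2S$ and $0\le s\le S$, let $\epsilon_k=\frac13(\frac23)^k$ and $m_{k,s}=\lfloor(\epsilon_k/8)^q\,2^{s(q-1)}/D'\rfloor$. If $m_{k,s}\ge1$, create an upper and a lower screen $(k,s)$ with capacity $2^s$ and patience $m_{k,s}$.
>
> On example $i$, set $I=[0,1]$. For levels $k=0,\dots,2S-1$:
> 1. Let $l<u$ be the points that cut $I$ into thirds.
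> 2. For $s=S,S-1,\dots$ with $m_{k,s}\ge1$, query upper screen $(k,s)$ at $(x_i,u)$ and lower screen $(k,s)$ at $(x_i,l)$. Stop at the first $s$ where one of them rejects.
> 3. If the upper screen rejected, delete the top third of $I$. If only the lower screen rejected, delete the bottom third. If no screen rejected, *abstain* and skip the remaining levels.
>
> Predict the midpoint of $I$. Give $y_i$ to every screen that was queried.

**Theorem 1** (Bracket-Reg error bound). *Under Assumptions 1, 2 and 4, Bracket-Reg simulates $O(n^2\log^2n)$ rounds of apple tasting and satisfies*
$$
\mathbb E\sum_{i=1}^n|\hat y_i-f_i|^q\le600\,(S+1)^2\,D'\,n^{2-q}.
$$

For $q=2$ this is a fast rate for the square loss. Log-loss also demands accuracy near $0$ and $1$. To obtain it, LogBracket-Reg (Appendix B) runs copies of Bracket-Reg on streams in which one of the two labels is subsampled at rates $1,\frac12,\dots,\frac1n$.

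**Theorem 2** (LogBracket-Reg log-loss bound). *Suppose Assumptions 1–3 hold. Suppose that, for one fixed loss matrix and every $T\le n^2$, we are given an algorithm with regret at most $\sqrt{DT}$. Then LogBracket-Reg simulates $O(n^2\log^3n)$ rounds of apple tasting and satisfies*
$$
\mathbb E\sum_{i=1}^n\mathrm{kl}(f_i,\hat y_i)=O\big(\nu^{-2}D\log^4n\big).
$$

The proofs are in Appendices A and B. Only offsets of size $O(\log(n/\nu))$ are used, but the regret bound must hold on the shifted contexts. The resulting oracle is guaranteed under realizability, not for arbitrary label sequences. Corollary 1 shows that this is enough to return to apple tasting.

**Remark.** Theorem 1 fails if neither prices nor offsets are available. Let $\mathcal F$ consist of all nondecreasing and all nonincreasing functions on $[k]$. For a fixed loss matrix, one of $2k$ threshold rules is optimal, so Exp4 [Auer et al., 2002] has regret $O(\sqrt{T\log(2k)})$.

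Now let $f^\star(j)=\frac14+\frac{j-\omega_j}{2k}$ with independent uniform bits $\omega_j$, and present each $j$ for $k^2$ rounds. The two possible laws of these $k^2$ labels have relative entropy at most $4/3$. By the two-point testing bound, every prediction has expected squared error $\Omega(k^{-2})$. The total is $\Omega(k)$ at $n=k^3$.

## 5 Auction-based reduction: Auction-Reg

We now consider the priced problem for an arbitrary class, at a single horizon $T=2^L\ge2$. Without symmetry we have no lower screens, and the appropriate target is the asymmetric loss
$$
\rho_m(\hat y,f)=(\hat y-f)_++m\,(f-\hat y)_+ .
$$

Auction-Reg runs a descending-price auction among copies of the apple tasting algorithm. When one copy accepts, the next continues with steps half as large.

> **Algorithm 2** Auction-Reg
>
> **Input:** a priced algorithm $\mathsf A_T$ with regret at most $R$, and a power of two $m\le T$.
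>
> Let $\lambda=R/T$. For $M=T,T/2,\dots,m$, let $\epsilon_M=8\lambda M$ and create a copy of $\mathsf A_T$ that restarts every $T$ rounds.
>
> On example $i$, set $U=1$. For levels $M=T,T/2,\dots,m$, repeat while $U\ge\epsilon_M$:
> 1. Offer $(x_i,U-\epsilon_M)$ to copy $M$ up to $M$ times.
> 2. At the first acceptance, go to the next level. If all $M$ offers are rejected, decrease $U$ by $\epsilon_M$.
>
> Predict $U$. Give $y_i$ to every copy that accepted.

**Theorem 3** (Auction-Reg error bound). *Let $\mathcal F$ be any class and suppose Assumption 1 holds. If a priced algorithm has regret at most $R$ over $T$ rounds, where $R\ge1$, then for every power of two $m\le T$, Auction-Reg satisfies*
$$
\mathbb E\sum_{i=1}^{T/m}\rho_m(\hat y_i,f_i)\le8(L+3)R.
$$
*It simulates $O(T\log T)$ rounds per example.*

We prove the converse for a larger problem. In the *priced $K$-armed problem*, each round presents pairs $(x_a,\alpha_a)$ for $a\in[K]$. Playing $a$ reveals a label with mean $f^\star(x_a)$ and has value $g_a=f^\star(x_a)-\alpha_a$. Playing $0$ reveals nothing and has value $g_0=0$. Regret is measured against $\max_{0\le a\le K}g_a$. The case $K=1$ is priced apple tasting, and zero prices give contextual bandits with binary rewards.

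> **Algorithm 3** Cascade-CB
>
> **Input:** estimators $\mathsf E_1,\dots,\mathsf E_L$, where $\mathsf E_k$ restarts after every $T/2^k$ updates.
>
> In each round, $[0,1)$ is divided among the arms from left to right. To *open* the node $(a,k)$, give arm $a$ the next subinterval of length $2^{-k}$ and query a temporary copy of $\mathsf E_k$ at $x_a$. Arm $a$ then has level $k$, and its index is that prediction minus $\alpha_a$. Arm $0$ has index $0$.
> 1. Open $(a,L)$ for all $a\in[K]$.
> 2. Let $a$ have the largest index. If $a\neq0$ has level $k$ and length at least $2^{1-k}$ remains, open $(a,k-1)$ and repeat this step. Otherwise give all remaining length to $a$.
> 3. Draw $\xi$ uniformly from $[0,1)$ and play the arm that owns it. If $\xi$ lies in the subinterval of a node $(a,k)$, replace $\mathsf E_k$ by that node's copy and give it the label. Discard all other copies.

Level $0$ is never opened, since it would need the whole interval.

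**Theorem 4** (Cascade-CB regret bound). *Let $\mathcal F$ be any class and suppose Assumption 1 holds. Suppose that each $\mathsf E_k$ has expected cumulative $\rho_{2^k}$-loss at most $Q$ on $T/2^k$ examples. Then for $K\le T$, Cascade-CB has regret at most $4LQ+2$ over $\lfloor T/K\rfloor$ rounds of the priced $K$-armed problem.*

The four theorems combine as follows. Here $\tilde O$ hides powers of the logarithm of the horizon and constants depending on $\alpha$. The proofs for this section are in Appendix C.

**Corollary 1** (Equivalence). *Suppose Assumptions 1–3 hold. Fix a loss matrix, $q\in(1,2]$ and a known $D\ge1$. The following are equivalent, each being required at all horizons.*

1. *An efficient fixed-cost algorithm has regret $\tilde O((DT)^{1/q})$.*
2. *An efficient priced algorithm has regret $\tilde O((DT)^{1/q})$.*
3. *An efficient estimator has $\mathbb E\sum_{i\le n}|\hat y_i-f_i|^q=\tilde O(Dn^{2-q})$.*

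*For $q=2$ they are also equivalent to:*

4. *An efficient estimator has $\mathbb E\sum_{i\le n}\mathrm{kl}(f_i,\hat y_i)=\tilde O(D)$.*

*Statements 2 and 3 are equivalent without Assumption 3. All of this remains true with the word "efficient" deleted.*

**Corollary 2** (From one arm to $K$ arms). *Under Assumption 1, for any class and any $K\le T$, a priced apple tasting algorithm with regret at most $R$ over $T$ rounds, where $R\ge1$, yields a priced $K$-armed algorithm with regret $O(R\log^2T)$ over $\lfloor T/K\rfloor$ rounds. The overhead is polynomial.*

**Comparison of Bracket-Reg and Auction-Reg** Bracket-Reg needs closure properties and uses horizons up to $n^2$. In return, it works from a single loss matrix and leads to the familiar square-loss and log-loss oracles. Auction-Reg needs prices and produces a one-sided oracle, but it applies to any class and any regret bound at one horizon.

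## 6 Applications

**LLM cascading** Under Assumptions 1–3, an efficient router with regret $\tilde O(\sqrt{DT})$ for one cost setting yields an efficient router with that regret for arbitrary per-query costs. It also yields a fast-rate estimate of the probability that escalation changes the answer. If contexts describe query–model pairs, Corollary 2 then gives regret $\tilde O(\sqrt{KDT})$ for choosing among $K$ large models over $T$ queries.

**Sparse risk scores** Let $f(z,b)=\sigma(z^\top\theta+b)$, where $z\in[-1,1]^d$ and $\theta\in[-1,1]^d$ is $s$-sparse. Suppose that an algorithm running in time $\mathrm{poly}(d,T)$ has regret $\mathrm{poly}(s,\log d)\cdot\tilde O(\sqrt T)$ under Assumption 1. Apply Theorem 2 to an i.i.d. sample and stop the estimator at a uniformly random time. This gives a polynomial-time randomized predictor with expected excess log-loss $\mathrm{poly}(s,\log d)\cdot\tilde O(1/n)$ for *every* covariate distribution.

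We know of no such method. For sparse linear regression, Zhang et al. [2014] give complexity-theoretic evidence against the analogous guarantee for estimators with sparse output. Their theorem does not cover our improper predictor, so we claim only the implication.

## 7 Conclusion

For symmetric classes with offsets, under realizability and adaptive contexts, fast-rate log-loss regression is necessary as well as sufficient for $\sqrt T$ regret in apple tasting, up to logarithmic factors. With prices, asymmetric regression plays this role for every class. Our reductions stop repeating a context as soon as it is accepted, so they rely on adaptivity. Whether algorithms for i.i.d. contexts likewise imply fast-rate offline regression remains open.

# Appendix

## A Bracket-Reg Analysis

### A.1 Subroutines

Whether a subroutine is called on an example is always decided before that example's label is revealed. The label is conditionally independent of all coins used to form the prediction. Each subroutine may therefore regard the rest of the algorithm as part of an environment satisfying Assumption 1, even when several subroutines share a label. All losses below are nonnegative, so a guarantee for $N$ calls also holds if the calls stop early.

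**Lemma 1** (Restarting). *Suppose a procedure has expected loss at most $B$ over $N$ calls. If it restarts after every $N$ calls and is called a bounded random number $N'$ of times, its expected loss is at most $B(1+\mathbb EN'/N)$.*

*Proof.* Given the history when a copy starts, that copy has expected loss at most $B$. At most $1+N'/N$ copies start. □

Under Assumption 3, a full-feedback procedure can be *tilted* by weights $w_0,w_1\in(0,1]$, which may change with each query. On query $x$, save the procedure's state, run it on $x^b$ with $b=\ln(w_1/w_0)$, and return its output. After seeing $y$, keep the call with probability $w_y$ and supply the label. Otherwise restore the saved state. For query $i$, define
$$
\pi_i=f_iw_1+(1-f_i)w_0,\qquad p_i=f_iw_1/\pi_i .
$$

**Lemma 2** (Tilting). *Let $\ell\ge0$. Suppose a procedure's outputs $o_i$ satisfy $\mathbb E\sum_{i\le N}\ell(o_i,f_i)\le B$ in every environment. Then the tilted procedure satisfies $\mathbb E\sum_{i\le N}\pi_i\,\ell(o_i,p_i)\le B$.*

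*Proof.* Let $\kappa_i$ indicate that call $i$ is kept. Given the past and the query, $(\kappa_i,y_i)$ is independent of the coins used in the call. Moreover $\Pr(\kappa_i=1)=\pi_i$, and $\Pr(y_i=1\mid\kappa_i=1)=p_i=f^\star(x_i^b)$.

We may therefore draw $\kappa_i$ before the call. Consider an environment that does so, presents $x_i^b$ when $\kappa_i=1$, and simulates the call itself when $\kappa_i=0$. It can do this because it knows $f^\star$ and the procedure's state. This environment satisfies Assumption 1, so $\mathbb E\sum_i\kappa_i\ell(o_i,p_i)\le B$. Conditional independence lets us replace $\kappa_i$ by $\pi_i$. □

**Lemma 3** (Screens). *Suppose Assumptions 1, 2 and 4 hold and $Nm\le n^2$. Let $a_i=1$ if the screen accepts query $i$, and $a_i=0$ otherwise. For prices $c_i\in(0,1)$, an upper screen satisfies*
$$
\mathbb E\sum_{i\le N}\big[m(1-a_i)(f_i-c_i)_++a_i(c_i-f_i)_+\big]\le(D'Nm)^{1/q}.
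$$
*A lower screen satisfies the same bound with $f_i$ and $c_i$ interchanged.*

*Proof.* In case (a), the offers form at most $Nm$ rounds of apple tasting, and each label is used in at most one round. Rejecting $m$ times incurs regret $m(f_i-c_i)_+$, and accepting incurs $(c_i-f_i)_+$. Assumption 4 gives the bound.

In case (b), the same argument gives a screen for the single price $\alpha$, with bound $(DNm)^{1/q}$. Define the screen for general prices by tilting it with $w_1=\alpha(1-c_i)$ and $w_0=(1-\alpha)c_i$. Then
$$
\pi_i(p_i-\alpha)=(1-\alpha)f_iw_1-\alpha(1-f_i)w_0=\nu(f_i-c_i).
$$
Lemma 2 gives the bound $(DNm)^{1/q}/\nu=(D'Nm)^{1/q}$.

For a lower screen, apply these results to $1-f^\star\in\mathcal F$. □

### A.2 One level

Let $z_{i,k}=(f_i-u)_+$ if level $k$ deletes the top third on example $i$, and $z_{i,k}=(l-f_i)_+$ if it deletes the bottom third. Otherwise let $z_{i,k}=0$. Let $H_k$ be the number of abstentions at level $k$.

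**Lemma 4.** *For every level $k$,*
$$
\mathbb E\Big[\sum_iz_{i,k}+\epsilon_kH_k\Big]\le64(S+1)\,D'\epsilon_k^{1-q}n^{2-q}.
$$

*Proof.* Write $\epsilon=\epsilon_k$, $n_s=2^s$ and $\mu_s=(\epsilon/8)^qn_s^{q-1}/D'$, so that $m_{k,s}=\lfloor\mu_s\rfloor$. The sequence $\mu_s$ is increasing and $\mu_0<1$. Let $s_0$ be the largest $s\le S$ with $\mu_s<1$. Screens exist exactly for $s>s_0$, and their horizons satisfy $n_sm_{k,s}\le n_s^q\le n^2$.

Let $N_s$ count the examples that reach pair $s$, with $N_{s_0}=H_k$. We show by downward induction that $\mathbb EN_s\le n_s$ for $s_0\le s\le S$. This is clear for $s=S$.

Suppose it holds for some $s>s_0$. By Lemmas 1 and 3, the two screens of pair $s$ have total expected loss at most
$$
4(D'n_s\mu_s)^{1/q}=\epsilon n_s/2. \tag{2}
$$
An example accepted by both contributes $(u-f_i)_++(f_i-l)_+\ge u-l=\epsilon$ to this loss. Hence $\mathbb EN_{s-1}\le n_s/2$, which completes the induction.

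An example decided by pair $s$ contributes at least $m_{k,s}z_{i,k}$ to the loss in (2), and $m_{k,s}\ge\mu_s/2$. These examples therefore add at most $\epsilon n_s/\mu_s$ to $\mathbb E\sum_iz_{i,k}$. Also $\epsilon\,\mathbb EH_k\le\epsilon n_{s_0}\le\epsilon n_{s_0}/\mu_{s_0}$. There are at most $S+1$ such terms, and each satisfies
$$
\epsilon n_s/\mu_s=8^qD'\epsilon^{1-q}n_s^{2-q}\le64D'\epsilon^{1-q}n^{2-q}.\qquad\square
$$

### A.3 Proof of Theorem 1

Fix an example $i$. Let $d_k$ be the distance from $f_i$ to $I$ on entering level $k$, so that $d_0=0$. If level $k$ increases this distance, then $f_i$ lies beyond the new endpoint. In that case, with $z=z_{i,k}$, we have $d_{k+1}=z$ and $d_k=(z-\epsilon_k)_+$. Consequently
$$
d_{k+1}^q-d_k^q\le z^q-(z-\epsilon_k)_+^q\le2\epsilon_k^{q-1}z.
$$
For $z\le\epsilon_k$, the last step uses $z^q\le\epsilon_k^{q-1}z$. For $z>\epsilon_k$, the difference is at most $q\epsilon_kz^{q-1}$, and $q\le2$.

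Let $j$ be the level at which the algorithm abstains, with $j=2S$ and $\epsilon_{2S}=\frac13(\frac23)^{2S}$ if it never does. The final interval has length $3\epsilon_j$, so
$$
|\hat y_i-f_i|^q\le\big(d_j+\tfrac32\epsilon_j\big)^q\le2d_j^q+\tfrac92\epsilon_j^q\le4\sum_{k<j}\epsilon_k^{q-1}z_{i,k}+\tfrac92\epsilon_j^q .
$$
Sum over $i$, apply Lemma 4, and use $\epsilon_{2S}\le1/(3n)$:
$$
\mathbb E\sum_i|\hat y_i-f_i|^q\le\tfrac92\cdot2S\cdot64(S+1)D'n^{2-q}+\tfrac32\le600(S+1)^2D'n^{2-q}.
$$
There are $O(S^2)$ screens, and each makes at most $n$ offers per example. □

## B LogBracket-Reg Analysis

### B.1 The estimator

Let $\mathcal T=\{1,\frac12,\dots,\frac1n\}$. For each $\tau\in\mathcal T$, run a copy of Bracket-Reg with $q=2$, tilted by $w_1=1$ and $w_0=\tau$. Dropping the example index, call its prediction $\hat p_\tau$ and define
$$
h_\tau(p)=\frac{\tau p}{1-(1-\tau)p},\qquad \hat g_\tau=\min\{h_\tau(\hat p_\tau),\tau\}.
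$$
Select the largest $\tau$ with $\hat g_\tau\ge\tau/4$, or $\tau=1/n$ if there is none. Let $\hat g$ be the selected $\hat g_\tau$.

Run the same construction on the labels $1-y$ to obtain $\hat g'$. LogBracket-Reg predicts
$$
\hat y=\frac A{A+A'},\qquad A=\hat g+\frac1n,\quad A'=\hat g'+\frac1n .
$$
Let $V=600(S+1)^2D/\nu^2$ be the bound of Theorem 1.

**Lemma 5.** *Let $e_\tau=\hat g_\tau-\min\{f,\tau\}$. Then $\mathbb E\sum_ie_{i,\tau}^2/\tau\le16V$ for each $\tau\in\mathcal T$.*

*Proof.* Here $\pi=f+(1-f)\tau\in[\tau,f+\tau]$ and $p=f/\pi$. Since $1-(1-\tau)p=\tau/\pi$, we have $h_\tau(p)=f$ and $h_\tau'(p)=\pi^2/\tau$. These identities hold for every $f\in[0,1]$, so $h_\tau'\le4\tau$ wherever $h_\tau\le\tau$. Thus $\min\{h_\tau,\tau\}$ is $4\tau$-Lipschitz, and
$$
e_\tau^2/\tau\le16\tau(\hat p_\tau-p)^2\le16\pi(\hat p_\tau-p)^2 .
$$
Apply Theorem 1 and Lemma 2. □

**Lemma 6.** *On every example, $(\sqrt f-\sqrt{\hat g})^2\le\frac1n+16\sum_{\tau\in\mathcal T}e_\tau^2/\tau$.*

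*Proof.* Let $\tau$ be the selected scale.

- If $f\le\tau$ and $\hat g\ge\tau/4$, the left side is at most $(f-\hat g)^2/\hat g\le4e_\tau^2/\tau$.
- If $f\le\tau$ and $\hat g<\tau/4$, then $\tau=1/n$ and the left side is at most $1/n$.
- If $f>\tau$, choose $\tau'\in\mathcal T$ with $\tau'/2<f\le\tau'$. Then $\tau'>\tau$, so $\hat g_{\tau'}<\tau'/4$ and $|e_{\tau'}|\ge\tau'/4$. As $\hat g\le\tau<f$, the left side is at most $f\le\tau'\le16e_{\tau'}^2/\tau'$. □

### B.2 Proof of Theorem 2

Lemmas 5 and 6, together with $|\sqrt A-\sqrt{\hat g}|\le n^{-1/2}$, give
$$
\mathbb E\sum_i(\sqrt{f_i}-\sqrt{A_i})^2\le512(S+1)V+4. \tag{3}
$$
By Assumption 2, the same bound holds for $1-f_i$ and $A_i'$.

Let $\phi(t)=t\ln t-t+1$. Using $\ln(A+A')\le A+A'-1$, we obtain
$$
\mathrm{kl}(f,\hat y)=f\ln\frac fA+(1-f)\ln\frac{1-f}{A'}+\ln(A+A')\le A\,\phi\Big(\frac fA\Big)+A'\phi\Big(\frac{1-f}{A'}\Big).
$$
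For $t\le4$ we have $\phi(t)\le(t-1)^2\le9(\sqrt t-1)^2$. For $t>4$ we have $\phi(t)\le t\ln t\le4(\sqrt t-1)^2\ln t$. Both arguments of $\phi$ above are at most $n$, so
$$
\mathrm{kl}(f,\hat y)\le(9+4\ln n)\Big[(\sqrt f-\sqrt A)^2+(\sqrt{1-f}-\sqrt{A'})^2\Big].
$$
Summing and applying (3) gives $O(S^2V)=O(\nu^{-2}D\log^4n)$. The estimator uses $2(S+1)$ copies of Bracket-Reg, which gives the stated number of rounds. □

## C Auction-Reg and Cascade-CB Analysis

### C.1 Proof of Theorem 3

Let $n=T/m$. Let $U_{i,M}$ be the value of $U$ when example $i$ leaves level $M$, with $U_{i,2T}=1$. Let $G_M$ be the expected regret of copy $M$, summed over its restarts, and put
$$
O_M=\mathbb E\sum_i(U_{i,M}-f_i)_+,\qquad W_M=\mathbb E\sum_i(f_i-U_{i,M})_+ .
$$

A level ends either with $U_{i,M}<\epsilon_M$ or with an acceptance at price $U_{i,M}-\epsilon_M$. Hence
$$
O_M\le n\epsilon_M+G_M. \tag{4}
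$$
If the level lowers $U$, it has rejected the price $U_{i,M}$ in $M$ rounds. Hence
$$
W_M-W_{2M}\le G_M/M. \tag{5}
$$

On example $i$, the level uses at most $M\big(1+(U_{i,2M}-U_{i,M})/\epsilon_M\big)$ rounds. By (5),
$$
\mathbb E\sum_i(U_{i,2M}-U_{i,M})=(O_{2M}-O_M)+(W_M-W_{2M})\le O_{2M}+G_M .
$$
Lemma 1 now gives $G_M\le R+\lambda Mn+(O_{2M}+G_M)/8$. Since $R=\lambda mn\le\lambda Mn=n\epsilon_M/8$, it follows that
$$
7G_M\le2n\epsilon_M+O_{2M}. \tag{6}
$$

We claim that $O_M\le2n\epsilon_M$ at every level. This holds for $M=2T$ with $\epsilon_{2T}:=16R\ge1$. If it holds for $2M$, then $O_{2M}\le4n\epsilon_M$. Inequality (6) gives $G_M\le n\epsilon_M$, and (4) gives the claim for $M$.

Thus $O_m\le2n\epsilon_m=16R$. By (5), each of the at most $L+1$ levels adds at most $8\lambda n$ to $W$, and $W_{2T}=0$. So $mW_m\le8(L+1)R$. Adding the two bounds proves the inequality. Each level uses at most $M+1/(8\lambda)\le2T$ rounds per example. □

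### C.2 Proof of Theorem 4

Fix a round and condition on all its queries. For an opened node $v=(a,k)$, let $U_v$ be its prediction, $f_v=f^\star(x_a)$ and $k_v=k$. Put $Z=\sum_v(f_v-U_v)_+$ and $g^\star=\max_ag_a$. Throughout step 2, the index of an optimal arm is at least $g^\star-Z$.

The subintervals of step 1 have total length $K/T$, so they contribute regret at most $2K/T$. Every later subinterval goes to an arm whose index is currently the largest.

- If that arm is $0$, then $g^\star-g_0\le Z$.
- If it is an arm $a\neq0$ whose index comes from node $v$, then $g^\star-g_a\le Z+(U_v-f_v)_+$. The subinterval has length at most $2^{1-k_v}$, and each node plays this role at most once.

The regret of the round, averaged over $\xi$, is therefore at most
$$
\frac{2K}T+Z+2\sum_v2^{-k_v}(U_v-f_v)_+\le\frac{2K}T+2\sum_v2^{-k_v}\rho_{2^{k_v}}(U_v,f_v).
$$
Node $v$ is used for an update with probability $2^{-k_v}$. Summed over rounds, the last sum thus has the same expectation as the estimators' total loss on their updates.

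These updates form a valid interaction for each $\mathsf E_k$. Indeed, $\xi$ may be drawn at the start of the round, and then whether a node contains $\xi$ is known before the node is queried. The environment can simulate the discarded queries, as in Lemma 2.

The expected number of updates of $\mathsf E_k$ is at most $(T/K)\cdot K2^{-k}=T/2^k$. By Lemma 1, its expected loss is at most $2Q$. Summing over $k\in[L]$ gives regret at most $2+4LQ$. □

### C.3 Proofs of the corollaries

Corollary 2 follows from Theorem 4 with the estimators of Theorem 3.

For Corollary 1, round horizons up to powers of two and absorb logarithmic factors into $D$. The implication $2\Rightarrow1$ is immediate. Theorem 1 gives $1\Rightarrow3$, and it gives $2\Rightarrow3$ without Assumption 3. For $q=2$, Theorem 2 gives $1\Rightarrow4$ and Pinsker's inequality gives $4\Rightarrow3$.

It remains to prove $3\Rightarrow2$. For $m=2^k$, let $n=T/m$ and $\epsilon=(DT)^{1/q}/n$. Replace the prediction $\hat y$ of the estimator for $n$ examples by $U=\min\{1,\hat y+\epsilon\}$. With $e=|\hat y-f|$,
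$$
(U-f)_+\le2\epsilon+(e-\epsilon)_+,\qquad(f-U)_+\le(e-\epsilon)_+,\qquad(e-\epsilon)_+\le e^q\epsilon^{1-q}.
$$
Therefore
$$
\mathbb E\sum_{i\le n}\rho_m(U_i,f_i)\le2n\epsilon+2mDn^{2-q}\epsilon^{1-q}=4(DT)^{1/q}.
$$
Theorem 4 with $K=1$ gives statement 2. Every reduction used has polynomial overhead. □
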